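# On Stability vs Expressiveness in Implicit Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An implicit Graph Neural Network (GNN) reads its output from an equilibrium of a message-passing layer. The equilibrium should be unique and should be reached from every initial state, even when messages are delayed. Existing architectures obtain these guarantees from contraction, convexity or similar restrictions, and it has been open how much expressiveness the guarantees themselves cost. We show that over undirected graphs they cost none. Continuous implicit GNNs with all these guarantees express exactly the graded-bisimulation-invariant classifiers, with one network serving graphs of all sizes. Three real numbers per vertex suffice, and the equilibrium is reached exactly after polynomially many rounds. Finite networks with rational weights and four fixed activations express exactly the computable invariant classifiers, and ReLU networks express every alternation-free formula of the graded modal μ-calculus. We also prove two limitations: bounded equilibria cannot express reachability, and o-minimal activations cannot express degree parity. Our constructions turn the traffic-light protocol of Bollen and Vansummeren (2026) into a real-valued rule that can move backwards as well as forwards. The main difficulty is that a continuous network must also recover from the states that lie between its valid encodings.

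## 1 Introduction

Implicit GNNs define the representation of a graph as a fixed point of a message-passing layer. The original GNN model is of this kind (Scarselli et al. 2009a), as are many later ones (Gu et al. 2020; Baker et al. 2023). Their appeal lies in a guarantee: there is one equilibrium, and iteration finds it wherever it starts. Solodova et al. (2025) observed that this guarantee can survive asynchronous execution, which makes implicit GNNs suitable for robot swarms and sensor networks. We call a network with all these properties *stable* (Definition 3).

What does stability cost? It is usually enforced by making the layer a contraction, and then the influence of a vertex decays exponentially with distance (Li et al. 2016). Liu et al. (2022) therefore ask how long-range dependencies can be captured while convergence is ensured. Liu et al. (2025) ask whether implicit models match the expressive power of explicit ones, and answer this for maps between fixed Euclidean spaces. Bourgerie et al. (2026) ask whether implicit GNNs can gain expressiveness while keeping their guarantees. We study the problem in its uniform form: which vertex classifiers can one stable network express on all graphs?

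Much is known when stability is not required. Recurrent ReLU GNNs that are given the graph size compute every computable function invariant under colour refinement (Rosenbluth and Grohe 2025). Without the size, they express the graded modal μ-calculus, μGML (Bollen et al. 2025), and they can be made to converge while doing so (Bollen and Vansummeren 2026). These constructions assume a prescribed initial state and synchronous updates. The difference is already visible for reachability. The rule "take the maximum of your own label and your neighbours' values" works from the zero state, but on an all-zero cycle every non-negative constant is an equilibrium.

Our main result is that stability by itself costs nothing: stable implicit GNNs express every classifier that is invariant under graded bisimulation (Theorem 1). For finite networks over ReLU, exponential, logarithm and triangle-wave activations, the only further restriction is computability (Theorem 2). ReLU alone suffices for the alternation-free fragment of μGML (Theorem 3). Limitations do arise from bounded states and from the choice of activation (Theorem 4).

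The starting point is the protocol by which Bollen and Vansummeren simulate global halting with local convergence. In it, a vertex advances only if it has not halted or a neighbour is ahead, and it waits for neighbours that are not ready. We express these conditions by one continuous update of a real-valued clock, and we let the clock retreat when nothing holds it up. The clock then settles at a value determined by the graph alone.

Sections 2 and 3 give the definitions, and Section 4 states the results. Section 5 proves the upper bounds, and Sections 6 and 7 give the constructions. Sections 8 and 9 cover related work and remaining questions.

## 2 Preliminaries

We write $\{\!\{\dots\}\!\}$ for multisets and $\|\cdot\|$ for the maximum norm. Logarithms are in base two, and $\mathrm{clip}(z)=\min(1,\max(0,z))$.

**Graphs.** Graphs are finite, undirected and loop-free, with vertex labels from a fixed finite set $X\subset\mathbb N$. We write $|G|$ for the number of vertices, $G(v)$ for the label of $v$, $N(v)$ for its neighbours and $d_v$ for its degree. A *vertex classifier* $f$ assigns a bit $f(G,v)$ to every pointed graph.

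**Views.** The *view* of depth $0$ at $v$ is $G(v)$. The view of depth $r+1$ consists of $G(v)$ and the multiset of the depth-$r$ views at the neighbours. A view records its depth, and it determines the views of smaller or equal depth, its *truncations*. We write $(G,v)\equiv_r(H,w)$ if the depth-$r$ views agree, and $(G,v)\equiv(H,w)$ if this holds for all $r$. On finite graphs, $\equiv$ is graded bisimilarity. A classifier is *invariant* if it respects $\equiv$.

The partitions of the disjoint union of $G$ and $H$ by $\equiv_0,\equiv_1,\dots$ become finer until two consecutive ones coincide, and are constant afterwards. This gives the standard fact (cf. Norris 1995) that

$$(G,v)\equiv_r(H,w)\ \text{ and }\ r\ge |G|+|H|\quad\Longrightarrow\quad (G,v)\equiv(H,w).\tag{1}$$

Fix an injective encoding of views $t$ by positive integers $\langle t\rangle$, which lists the distinct subviews level by level in lexicographic order. In an $n$-vertex graph each level has at most $n$ entries, so a view of depth $r$ takes $\mathrm{poly}(n,r)$ bits.

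**Networks.** A function is *simple* if it is computed by a finite feedforward network with rational weights and ReLU activations. It is *elementary* if the network may also use the activations $2^z$, $\log z$ and the triangle wave $\mathrm{tri}(z)=\mathrm{dist}(z,2\mathbb Z)$. We require that every logarithm receives a positive argument on every real input, so elementary functions are continuous everywhere.

## 3 Implicit Graph Neural Networks

We use two aggregation functions. One is summation. The other is *top-$\kappa$ pooling* (Gao et al. 2018), which returns, for each coordinate and each $i\le\kappa$, the $i$-th largest entry, or $0$ if there are fewer than $i$ entries. For $\kappa=1$ this is max aggregation.

**Definition 1 (Implicit GNN).** An *implicit GNN* of dimension $p$ consists of one of these aggregation functions $\mathrm{AGG}$, continuous functions $\mathrm{MSG}$ and $\mathrm{CMB}$, and a continuous readout $\mathrm{Out}:\mathbb R^p\to\mathbb R$. A vertex with label $x$, state $z\in\mathbb R^p$ and multiset $\mathcal M$ of neighbouring states updates its state to

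$$F(x,z,\mathcal M)=\mathrm{CMB}\bigl(x,z,\mathrm{AGG}(\{\!\{\mathrm{MSG}(z')\mid z'\in\mathcal M\}\!\})\bigr)\in\mathbb R^p .$$

An *equilibrium* on $G$ is an assignment of states that no update changes. The GNN is *simple*, or *elementary*, if $\mathrm{MSG}$, $\mathrm{CMB}$ and $\mathrm{Out}$ are.

**Definition 2 (Run).** A *run* on $G$ is a sequence of *events*, each having a vertex, a state and an *age*. There are two kinds of event.

- An *initial event* has an arbitrary state and age $0$.
- An *update* at $v$ reads one earlier event at $v$ and one at each neighbour. Its state is obtained by applying $F$, and its age is one more than the least age read.

A run is *$R$-bounded* if all its initial states have norm at most $R$.

**Definition 3 (Stability).** An implicit GNN is *stable* if every graph $G$ has an equilibrium $Z_G$ with the following property. For all $R,\eta>0$ there is a $k$ such that, in every $R$-bounded run, each event of age at least $k$ at a vertex $v$ has state within $\eta$ of $Z_G(v)$. It is *exactly stable* if this also holds for $\eta=0$. It *expresses* $f$ if $|\mathrm{Out}(Z_G(v))-f(G,v)|\le 1/3$ for all $G$ and $v$.

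Synchronous iteration is a run in which the $t$-th iterate has age $t$. A stable network therefore has no equilibrium other than $Z_G$.

Runs also allow lost, repeated and reordered messages, and arbitrary messages in transit at the start. In the totally asynchronous model of Bertsekas and Tsitsiklis (1989), there are finitely many initial events and each event is read finitely often. Ages then tend to infinity, so stability implies convergence. The bounded delays of Solodova et al. are a special case, in which age grows linearly with time.

Every contraction in the maximum norm is stable, since the distance to the equilibrium decays geometrically with age.

**Proposition 1.** *Every classifier expressed by a stable implicit GNN is invariant.*

*Proof.* In the synchronous run from the zero state, the $t$-th state of $v$ depends only on its view of depth $t$. Hence the limit $Z_G(v)$ depends only on the $\equiv$-class of $(G,v)$. ∎

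## 4 Main Results

Invariance turns out to be the only restriction.

**Theorem 1.** *Stable implicit GNNs express exactly the invariant vertex classifiers.*

**Theorem 2.** *Stable elementary implicit GNNs express exactly the computable invariant vertex classifiers.*

Both theorems follow from Proposition 1 and the next two propositions, proved in Sections 5 and 6.

**Proposition 2.** *Every classifier expressed by a stable elementary implicit GNN is computable.*

**Proposition 3.** *For every invariant classifier $f$ there is an exactly stable implicit GNN of dimension $3$, with sum aggregation, such that $\mathrm{Out}(Z_G(v))=f(G,v)$ for all $G$ and $v$. It can be chosen to satisfy either of the following.*

1. *In every $R$-bounded run on $G$, all events of age at least $27R+\mathrm{poly}(|G|)$ are at equilibrium. The polynomial does not depend on $f$.*
2. *If $f$ is computable, the GNN is elementary.*

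In particular, every μGML formula is expressed by a finite stable network. For a large fragment, which includes reachability, ReLU is the only activation needed.

**Theorem 3.** *Every alternation-free μGML formula is expressed by an exactly stable simple implicit GNN with top-$\kappa$ pooling, where $\kappa\ge1$ bounds the grades in the formula. For ungraded formulas, max aggregation suffices.*

All our constructions have equilibria that grow with the graph, and Theorem 2 uses a periodic activation. The last theorem explains both features.

**Theorem 4.** *Let a stable implicit GNN express $f$.*

1. *Suppose that its equilibria are uniformly bounded on a class of graphs. Then for every $(G,v)$ in the class there is an $r$ such that $f(H,w)=f(G,v)$ for all $(H,w)\equiv_r(G,v)$ in the class. In particular, if the equilibria are bounded on cycles, then $f$ is not "some red vertex is reachable".*
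2. *If $\mathrm{MSG}$, $\mathrm{CMB}$ and $\mathrm{Out}$ are definable in an o-minimal expansion of the real field, then $f$ is not "the degree is even".*

Item 1 covers updates that end in a $\tanh$, whether or not they contract. It also covers maximum-norm contractions with a graph-independent factor $\lambda<1$, whose equilibria on cycles have norm at most $\max_x\|F(x,0,\{\!\{0,0\}\!\})\|/(1-\lambda)$.

The real exponential field is o-minimal, meaning that its definable subsets of $\mathbb R$ are finite unions of points and intervals (Wilkie 1996). Item 2 therefore covers ReLU, exponential, logarithm, sigmoid and softmax. It shows that Theorem 2 fails without the triangle wave.

## 5 From Equilibria to Classifiers

We prove the upper bounds first, as they are short.

*Proof of Proposition 2.* Given $G$, let $\Phi$ be the synchronous update on $\mathbb R^{p|G|}$. Search for integers $R,t\ge1$ and bits $b_v$ such that, for all $Z$ in the cube $K=[-R,R]^{p|G|}$ and all $v$,

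$$\|\Phi^t(Z)\|<R\qquad\text{and}\qquad|\mathrm{Out}(\Phi^t(Z)(v))-b_v|<\tfrac12 .$$

The maximum of an elementary function over a rational cube can be computed to any precision, so these conditions are semi-decidable. By stability, they hold when $R>\|Z_G\|$, $t$ is large and $b_v=f(G,v)$. The search therefore terminates.

Whenever the conditions hold, the iterates $\Phi^{it}(0)$ with $i\ge 1$ lie in the compact set $\Phi^t(K)$, and so does their limit $Z_G$. Thus $|b_v-f(G,v)|<\frac12+\frac13$, and $b_v=f(G,v)$. ∎

*Proof of Theorem 4.* (1) Let $R$ bound the equilibria, and let $G$ and $H$ be in the class. We claim that if $(H,w)\equiv_r(G,u)$, then some finite $R$-bounded run on $G$ has an event at $u$ of age $r$ with state $Z_H(w)$.

For $r=0$, take an initial event. For $r>0$, match the neighbours of $w$ bijectively with $\equiv_{r-1}$-equivalent neighbours of $u$. Concatenate the runs given by induction for these pairs and for $(w,u)$ itself, and append an update at $u$ that reads the resulting events. Since $Z_H$ is an equilibrium, the new state is $Z_H(w)$.

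Choose $\eta$ so that $\mathrm{Out}$ differs from $\mathrm{Out}(Z_G(v))$ by less than $1/3$ within distance $\eta$ of $Z_G(v)$. Let $r$ be the age that stability provides for $G$, $R$ and $\eta$. By the claim, $(H,w)\equiv_r(G,v)$ implies $|f(H,w)-f(G,v)|<1$, so the two bits agree. For reachability, let $G$ be a cycle without red vertices, and let $H$ be a long cycle with one red vertex far from $w$.

(2) Consider the star with $d$ leaves and all labels equal. Its equilibrium is unique, so all leaves have the same state $z'$. Let $z$ be the state of the centre. With summation, the equilibrium equations are

$$z=\mathrm{CMB}(x,z,d\cdot\mathrm{MSG}(z')),\qquad z'=\mathrm{CMB}(x,z',\mathrm{MSG}(z)).$$

The set of real $d$ for which they have a solution with $\mathrm{Out}(z)>1/2$ is definable. By uniqueness, a positive integer belongs to it exactly when $f$ accepts the centre. By o-minimality, the set contains all large integers or only finitely many. With top-$\kappa$ pooling, the equations do not depend on $d$ once $d\ge\kappa$. ∎

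Item 2 separates stable simple networks from those with a prescribed initial state. The latter can store the degree and iterate $z\mapsto\max(z-2,\min(z,2-z))$, which converges to its parity.

## 6 From Halting to Stable

We now prove Proposition 3. Connected components do not interact, and isolated vertices are treated in Section 6.4. So let $G$ be connected with $n\ge2$ vertices.

### 6.1 The Initialisation Problem

In the protocol of Bollen and Vansummeren (2026), each vertex simulates some step of a halting computation and displays the step number modulo three. It is *eager* if it has not halted or is behind a neighbour, and it advances when it is eager and its neighbours have supplied the data it needs.

Arbitrary initial states cause three problems. The stored data may be wrong. The simulation may start beyond its halting step, so that the final state depends on the initial one. Finally, a light may start between its three values, and every continuous self-map of the triangle they span has a fixed point, at which the clock stands still.

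We replace the light by a real *budget* $h$, the number of steps that the vertex is to simulate. Let $m$ and $M$ be the least and greatest budgets of its neighbours, and let $D$ be the number of steps that its own halting test demands. The basic rule is

$$h'=\min\bigl\{m+\tfrac12,\ \max\{D,\ M-\tfrac14\}\bigr\}.\tag{2}$$

The two terms of the maximum are the two ways of being eager, and $m+\frac12$ makes a vertex wait for its neighbours. Because of the loss of $\frac14$, a budget that nobody demands drains away. The waiting term never causes a deadlock.

**Lemma 1 (No deadlock).** *Let reals $\ell_v$ and $D_v$ satisfy $\ell_v=\min\{m_v+\frac12,\max\{D_v,M_v-\frac14\}\}$ for all $v$. Here $m_v$ and $M_v$ are the least and greatest values of $\ell$ on $N(v)$, or on $N(v)\cup\{v\}$. Then $\ell_v=\max\{D_v,M_v-\frac14\}$ for all $v$. In particular, adjacent values differ by at most $\frac14$.*

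*Proof.* Otherwise, choose a violating vertex $v$ with $\ell_v$ least. Then $\ell_v=\ell_u+\frac12$ for a neighbour $u$. This $u$ is not violating, so $\ell_u\ge\ell_v-\frac14$, a contradiction. ∎

To repair wrong data, each update recomputes the whole simulated history from the histories of the neighbours. The correct prefix gains one step per unit of age, while budgets gain less than one. Correct data thus overtakes the budget, however large the demands produced by wrong data.

### 6.2 A Halting Procedure

We first describe the synchronous procedure to be simulated. At step $j\ge0$, vertex $v$ holds a *snapshot*, which is its view of some depth $r_j(v)$, with $r_0(v)=0$. It sends the *word* $\omega_j(v)=\langle t\rangle$, where $t$ is the deepest truncation of its snapshot with $\langle t\rangle\le2^j$. If there is none, it sends $0$.

If $j<d_v$, or if some neighbour sends $0$, then $r_{j+1}(v)=0$. Otherwise, $v$ truncates the received views to their least depth $r$ and assembles its view of depth $r_{j+1}(v)=r+1$.

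The size limit increases with $j$. By induction, so do the depths sent and held, in the weak sense. Hence, for adjacent $u$ and $v$,

$$r_j(v)\le r_{j+1}(v)\le r_j(u)+1.\tag{3}$$

In a graph with at most $g$ vertices, after $\mathrm{poly}(g)$ steps the index $j$ exceeds all degrees and all views of depth at most $2g+2$ fit in a word. From then on, the least depth rises at every step until it reaches $2g+2$. We can therefore fix a non-decreasing polynomial $P:\mathbb N\to\mathbb N$ with $P(g)\ge g$ such that

$$r_j(v)\ge2g+2\quad\text{in every graph with at most $g$ vertices, whenever } j\ge P(g)-1.\tag{4}$$

Correctness will use only these properties of $P$, and not that it is a polynomial.

**Histories.** To make words recoverable from a sum, put $K_j=2^{j^2+j}$ and represent $\omega_j(v)$ by the *digit*

$$a_j(v)=\sum_{i=1}^{j}\omega_j(v)^i\,K_j^{\,i-1}.$$

Let $\bar a_j$ be this expression for the word $2^j$, so that $0\le a_j(v)\le\bar a_j$ and $j\bar a_j<K_j^{\,j}$. Put $s_j(v)=\sum_{u\in N(v)}a_j(u)$. If $d_v\le j$, the base-$K_j$ expansion of $s_j(v)$ lists the first $j$ power sums of the received words. By Newton's identities, these and $d_v$ determine the multiset of words.

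The *history of length $L$* at $v$ is $\bigl(G(v),d_v,(s_j(v))_{d_v\le j<L}\bigr)$. It determines the snapshots and digits of $v$ at steps $0,\dots,L$, and it depends only on the $\equiv$-class of $(G,v)$.

A *candidate of length $L$* is any tuple $\sigma=(x,d,(s_j)_{d\le j<L})$ of natural numbers with $x\in X$ and $d\ge1$. We run the procedure on a candidate by treating an undecodable $s_j$ as the receipt of a word $0$. This yields digits $a_0(\sigma),\dots,a_L(\sigma)$. Each $a_j(\sigma)$ lies in $[0,\bar a_j]$ and depends only on $x$, $d$ and the entries $s_i$ with $i<j$.

**Halting.** The *guess* for $\sigma$ is a smallest connected pointed graph with history $\sigma$, with ties broken lexicographically. Its size is $g(\sigma)$, and we put $g(\sigma)=P(g(\sigma))=\infty$ if there is no guess. Write $g_L(v)$ for the size of the guess for the true history of length $L$ at $v$. We say that $v$ *halts at step $L$* if $P(g_L(v))\le L+1$.

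Let $n^*$ be the least size of a pointed graph equivalent to $(G,v)$. Equivalent vertices have equivalent neighbours and $G$ is connected, so $n^*$ does not depend on $v$. The number $g_L(v)$ is non-decreasing in $L$ and at most $n^*$. Put $h^*=P(n^*)$, and note that $d_v\le n^*\le h^*$.

A single vertex may halt with a wrong guess. This cannot happen if all vertices halt at compatible steps.

**Lemma 2 (Staggered halting).** *Suppose that each vertex $v$ halts at a step $j_v$, and that $|j_u-j_v|\le1$ for adjacent $u,v$. Then the guess $(H_v,w_v)$ of $v$ at step $j_v$ is equivalent to $(G,v)$. In particular, $g_{j_v}(v)=n^*$.*

*Proof.* Put $r_v=r_{j_v}(v)$. The guess has the same history as $v$, and hence the same snapshot. So $(G,v)\equiv_{r_v}(H_v,w_v)$, and (4) applied to $H_v$ gives $r_v\ge2|H_v|+2$. By (3), $|r_u-r_v|\le1$ for adjacent $u,v$. It follows that $|H_u|+|H_v|\le r_v-1\le r_u$.

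Choose a bijection $\pi_v:N(v)\to N(w_v)$ with $(G,u)\equiv_{r_v-1}(H_v,\pi_vu)$ for all $u\in N(v)$. Then $(H_u,w_u)\equiv_{r_v-1}(H_v,\pi_vu)$, so by (1),

$$(H_u,w_u)\equiv(H_v,\pi_vu).$$

We now show by induction on $s$ that $(G,v)\equiv_s(H_v,w_v)$ for all $v$. For $s=0$ the labels agree. If the claim holds for $s$, then $(G,u)\equiv_s(H_u,w_u)\equiv(H_v,\pi_vu)$ for every $u\in N(v)$, which gives the claim for $s+1$. ∎

### 6.3 Configurations

A state is a triple $(h,c,y)\in\mathbb R^3$ of a budget, a *code* and an output. The code stores the digits sent so far. Put $B_j=8K_j^{\,j}$ and $Q_L=B_0\cdots B_{L-1}$, and define

$$c_L(v)=\sum_{j<L}\frac{a_j(v)}{Q_{j+1}},\qquad I_L(v)=\Bigl[c_L(v),\ c_L(v)+\sum_{j\ge L}\frac{\bar a_j}{Q_{j+1}}\Bigr]\quad(L\ge1),$$

with $I_0(v)=\mathbb R$. These intervals are nested. The interval $I_L(v)$ contains every code whose first $L$ digits are correct and whose later digits lie within their bounds. It also contains every convex combination of such codes, which is why interpolation will do no harm.

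For a label $x$ and integers $d,L\ge1$ and $S$, let $\sigma(x,d,L,S)$ be the candidate of length $L$ with entries

$$s_j=\bigl\lfloor \max(S,0)\,Q_{j+1}/Q_L\bigr\rfloor\bmod B_j .$$

**Lemma 3 (Decoding).** *Let $\hat c=\sum_{u\in N(v)}c^u$, where $c^u\in I_A(u)$ for each $u$, and let $S$ be an integer with $|S-Q_L\hat c|<\frac34$. Then $\sigma(G(v),d_v,L,S)$ agrees with the history of $v$ in all entries with index below $k=\min\{L,\max(A,d_v)\}$.*

*Proof.* If $k\le d_v$ there are no such entries, so assume $d_v<k\le A$. For $j\ge d_v$ we have $d_v\bar a_j<B_j/8$. As $c^u\in I_k(u)$,

$$0\le\hat c-\sum_uc_k(u)\le\sum_{j\ge k}\frac1{8Q_j}\le\frac1{4Q_k}.$$

Let $W=Q_k\sum_uc_k(u)=\sum_{i<k}s_i(v)\,Q_k/Q_{i+1}$ and $q=Q_L/Q_k$, both natural numbers. Then $qW-\frac34<S<qW+\frac q4+\frac34$, so $\lfloor S/q\rfloor=W$.

For $d_v\le j<k$, the $j$-th entry of the candidate is therefore $\lfloor WQ_{j+1}/Q_k\rfloor\bmod B_j$. In $WQ_{j+1}/Q_k$, the terms with $i>j$ sum to less than $1$, because $s_i(v)<B_i$ for these $i$. The terms with $i<j$ are multiples of $B_j$. So the entry is $s_j(v)$. ∎

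### 6.4 Construction

For a candidate $\sigma$ of length $L$, define its *demand*, *code* and *output* by

$$D(\sigma)=\min\{L+2,P(g(\sigma))\},\qquad C(\sigma)=\sum_{j\le L}\frac{a_j(\sigma)}{Q_{j+1}},$$

$$Y(\sigma)=\begin{cases}f(\text{guess for }\sigma)&\text{if }P(g(\sigma))\le L+1,\\0&\text{otherwise.}\end{cases}$$

Write $D_L(v)$ for the demand of the true history of length $L$. It is non-decreasing in $L$ and lies in $[1,h^*]$. It is at most $L+1$ exactly when $v$ halts at step $L$.

**Soft rounding.** Let $\theta(z)=\mathrm{clip}(2\,\mathrm{tri}(z)-\frac12)$. For $T:\mathbb Z\to\mathbb R$, put

$$\operatorname*{soft}_{i\approx z}T(i)=(1-\theta(z))\,T(i_0)+\theta(z)\,T(i_1),$$

where $i_0$ and $i_1$ are the even and odd integers nearest to $z$. This is continuous in $z$. It is a convex combination of values $T(i)$ with $|i-z|<\frac34$.

Given $x$, $d$ and $\hat c$, for $T\in\{D,C,Y\}$ and real $b\ge1$ we define

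$$\widetilde T(b)=\operatorname*{soft}_{L\approx b}\ \operatorname*{soft}_{S\approx Q_L\hat c}\ T(\sigma(x,d,L,S)).$$

**Messages.** Rule (2) needs a minimum and a maximum, which we approximate by sums. Let $\varphi(h)=2^{4h^2}$ for $h\ge1$. A budget below $1$ is read as $1$, and with this convention

$$\mathrm{MSG}(h,c,y)=\bigl(1,\ \varphi(h),\ 1/\varphi(h),\ c\bigr).$$

Let $(d,\hat p,\hat q,\hat c)$ be the sum of the messages received, so that $d=d_v$. Put $\mathrm{lo}=\varphi^{-1}(d/\hat q)$ and $\mathrm{hi}=\varphi^{-1}(\hat p)$.

If $m$ and $M$ are the least and greatest budgets received, then $\varphi(m)\le d/\hat q\le d\varphi(m)$ and $\varphi(M)\le\hat p\le d\varphi(M)$. For $z\ge d$ we have $\varphi(z+\frac18)\ge2^z\varphi(z)\ge d\varphi(z)$. Hence

$$m\le\mathrm{lo}\le\max(m,d)+\tfrac18,\qquad M\le\mathrm{hi}\le\max(M,d)+\tfrac18.\tag{5}$$

**Update.** The new state is

$$h'=\min\bigl\{\mathrm{lo}+\tfrac12,\ \max\{\widetilde D(\mathrm{lo}),\ \mathrm{hi}-\tfrac14\}\bigr\},\qquad c'=\widetilde C(h'),\qquad y'=\widetilde Y(\mathrm{lo}),\tag{6}$$

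and $\mathrm{Out}(h,c,y)=y$. Note that $h'\ge1$.

To define (6) on all inputs, first replace $d$ by $\max(d,1)$ and $\hat p$ by $\max(\hat p,16)$, and clamp $\hat q/d$ to $[1/\hat p,1/16]$. None of this changes a non-empty sum of messages. Between integer values of $d$, interpolate linearly.

Finally, let $f_0(x)$ be the value of $f$ on a single vertex labelled $x$. Using the original $d$, let $\mathrm{CMB}$ return $\mathrm{clip}(d)\,(h',c',y')+(1-\mathrm{clip}(d))\,(1,0,f_0(x))$. This function is continuous, and isolated vertices reach the correct equilibrium in one update.

### 6.5 Correctness

Fix an $R$-bounded run on $G$. The update ignores the vertex's own state, so in this subsection we compute ages from the neighbours' events only. This can only increase ages, so it suffices to prove convergence for the modified ones. Put

$$R_0=\lceil\max(R,h^*)\rceil,\qquad k_1=3R_0,\qquad k_2=k_1+24R_0+4nh^*.$$

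The argument has three stages: the codes catch up with the budgets, the budgets settle, and then the states settle.

**Lemma 4 (Coherence).** *An event at $v$ with age $k$ and state $(h,c,y)$ satisfies $h\le R_0+\frac58k$ and $c\in I_{\min(\lceil h\rceil,k)}(v)$.*

**Lemma 5 (Convergence).** *Every event of age at least $k_2$ has budget $h^*$.*

**Lemma 6 (Correctness).** *Every event at $v$ of age greater than $k_2$ has state $(h^*,c_{h^*+1}(v),f(G,v))$.*

*Proof of Lemma 4.* We use induction along the run. Both claims hold for initial events, so consider an update of age $k$. By (5) and (6),

$$h'\le\max(m,d)+\tfrac58.\tag{7}$$

Some event read has age $k-1$, so $\max(m,d)\le R_0+\frac58(k-1)$. This proves the first claim.

All codes read lie in their intervals $I_A(u)$, where $A=\min(\lceil m\rceil,k-1)$. Put $A'=\max(A,d)$. The new code is a convex combination of values $C(\sigma)$, for candidates $\sigma$ of length $L>h'-\frac34$. By Lemma 3, the digits $a_j(\sigma)$ are correct for all $j\le\min(L,A')$. Hence $C(\sigma)\in I_{\min(L,A')+1}(v)$.

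Now $L+1\ge\lceil h'\rceil$, and (7) gives

$$A'+1\ge\min\{\max(\lceil m\rceil,d)+1,\ k\}\ge\min(\lceil h'\rceil,k).$$

So every $C(\sigma)$ involved lies in $I_{\min(\lceil h'\rceil,k)}(v)$, and so does $c'$. ∎

Before turning to Lemma 5, we note that old updates only ever consult true histories.

**Lemma 7.** *In an update at $v$ of age greater than $k_1$, every candidate with positive weight in $\widetilde D(\mathrm{lo})$, $\widetilde C(\mathrm{lo})$ or $\widetilde Y(\mathrm{lo})$ is a true history of $v$. Moreover, $D_{\lfloor m\rfloor}(v)\le\widetilde D(\mathrm{lo})\le h^*$.*

*Proof.* For $k\ge k_1$ we have $R_0+\frac58k\le k$. By Lemma 4, each code read therefore lies in its interval $I_{\lceil m\rceil}(u)$. By (5), an integer $L$ with $|L-\mathrm{lo}|<\frac34$ satisfies $\lfloor m\rfloor\le L\le\max(\lceil m\rceil,d)$. Lemma 3 gives the first claim, and monotonicity of $D_L(v)$ gives the second. ∎

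*Proof of Lemma 5.* We first bound the budgets from above. By (5), Lemma 7 and $d\le h^*$, updates of age greater than $k_1$ satisfy

$$h'\le\max\{h^*,M-\tfrac18\}.$$

Events of age at most $k_1$ have budget at most $3R_0$ by Lemma 4. By induction along the run, all events do. By induction on $i$, events of age at least $k_1+i$ then have budget at most $\max\{h^*,3R_0-i/8\}$. For $i=24R_0$ this is $h^*$.

For the lower bound, put $\ell^0_v=1$ and

$$\ell^{i+1}_v=\min\bigl\{m^i_v+\tfrac12,\ \max\{D_{\lfloor m^i_v\rfloor}(v),\ M^i_v-\tfrac14\}\bigr\},$$

where $m^i_v$ and $M^i_v$ are the least and greatest values of $\ell^i$ on $N(v)$. The right-hand side is monotone in $\ell^i$. By (5), Lemma 7 and induction on $i$, events at $v$ of age at least $k_1+i$ have budget at least $\ell^i_v$.

Since $\ell^1\ge\ell^0$, the sequence is non-decreasing. Its entries lie in $\frac14\mathbb Z\cap[1,h^*]$, so it reaches a fixed point $\ell$ within $4nh^*$ steps. Let $m_v$ be the least value of $\ell$ on $N(v)$, and put $j_v=\lfloor m_v\rfloor$.

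By Lemma 1, $\ell_v\ge D_{j_v}(v)$, and adjacent values of $\ell$ differ by at most $\frac14$. Thus $|m_v-\ell_v|\le\frac14$. For adjacent $u,v$ we get $|m_u-m_v|\le\frac34$, and hence $|j_u-j_v|\le1$. Also,

$$D_{j_v}(v)\le\ell_v\le m_v+\tfrac14<j_v+2,$$

so $v$ halts at step $j_v$. Lemma 2 now gives $g_{j_v}(v)=n^*$. Therefore $\ell_v\ge D_{j_v}(v)=P(n^*)=h^*$. ∎

*Proof of Lemma 6.* By Lemma 5, the new budget and all budgets read equal $h^*$, so $\mathrm{lo}=h'=h^*$. By Lemma 7, the only candidate involved is the true history of length $h^*$. Its code is $c_{h^*+1}(v)$. All vertices halt at step $h^*$, so by Lemma 2 its guess is equivalent to $(G,v)$. As $f$ is invariant, its output is $f(G,v)$. ∎

### 6.6 Elementary Networks

A function on the natural numbers is *Kalmár elementary* if it is computable in time bounded by a fixed tower of exponentials. We use the following theorem of Prunescu, Sauras-Altuzarra and Shunia (2025), which sharpens Mazzanti (2002): every Kalmár elementary function is a finite composition of constants, projections, $a+b$, $a\bmod b$ and $2^a$. Here $a\bmod0=a$.

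**Lemma 8.** *Every Kalmár elementary function is the restriction of an elementary function on real vectors. Products and soft roundings of elementary functions are elementary.*

*Proof.* The identity $z^2=2^{2\log(1+|z|)}-2|z|-1$ gives squares, and hence products. The expressions $2^{-\log z}$ and $2^{(\log z)/2}$ give reciprocals and square roots of positive quantities.

For natural numbers $a$ and $b\ge1$ with remainder $r=a\bmod b$, put

$$u=\tfrac b2\,\mathrm{tri}\bigl(\tfrac{2a}b\bigr)=\min(r,b-r),\qquad u'=\tfrac b2\,\mathrm{tri}\bigl(\tfrac{2a+1}b\bigr)=\min\bigl(r+\tfrac12,\,b-r-\tfrac12\bigr).$$

Then $u'-u$ is $\frac12$ if $2r<b$, and $-\frac12$ otherwise. So $r=\frac b2+2(u'-u)(u-\frac b2)$. Replacing $b$ by $\max\{1,b+(a+1)\mathrm{ReLU}(1-b)\}$ handles $b=0$ and keeps the denominator positive on all real inputs. The cited theorem now gives the first claim.

For soft rounding, choose a continuous $2$-periodic piecewise linear function $s$, with breakpoints in $\frac14\mathbb Z$, such that $s(z)=z$ on $[-\frac34,\frac34]$ and $s(1)=0$. It is a rational linear combination of the eight functions $\mathrm{ReLU}(\frac14-\mathrm{tri}(z-\frac i4))$ with $0\le i<8$. Put $E(z)=z-s(z)$. Then

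$$\operatorname*{soft}_{i\approx z}T(i)=(1-\theta(z))\,T(E(z))+\theta(z)\,T(E(z-1)+1),$$

because each argument of $T$ is the required integer whenever its weight is non-zero. ∎

*Proof of Proposition 3.* By Lemma 6, applied to the synchronous run, the states named there form an equilibrium. The same lemma gives exact stability and the correct output. With $P$ a polynomial, $k_2+1\le27R+\mathrm{poly}(n)$, which is item 1.

For item 2, fix a Turing machine for $f$, and let $\tau(g)$ be its greatest running time on pointed graphs with at most $g$ vertices. Replace $P$ by $P+\tau$, which preserves the properties we used.

To evaluate $D$ or $Y$ on a candidate of length $L$, it suffices to simulate $L$ steps of the procedure on all connected graphs with at most $L+1$ vertices, and to run the machine for at most $L+2$ steps on all pointed graphs of that size. Hence $D$, $Y$ and $Q_{L+1}C$, evaluated at $\sigma(x,d,L,S)$, are Kalmár elementary in $(x,d,L,\max(S,0))$. So is $Q_L$.

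By Lemma 8, the functions $\widetilde D$, $\widetilde C$ and $\widetilde Y$ have elementary extensions, which we use in place of the interpolation in $d$. The remaining operations in Section 6.4 are exponentials, logarithms, products, positive reciprocals, positive square roots and piecewise linear maps. ∎

## 7 Simple Implicit GNNs

For a least fixed point, the whole history of a vertex is described by the stage at which it enters the solution. No codes are needed, and rule (2) can be used as it stands.

An alternation-free formula can be written as a finite sequence of *blocks* of equations (Cleaveland and Steffen 1993). By complementing greatest fixed points, we may assume that each block denotes the least solution of equations $X_i=\psi_i$. Each $\psi_i$ is a *test* or has one of the forms

$$X_j\wedge X_l,\qquad X_j\vee X_l,\qquad\Diamond_aX_j,\qquad\Box_aX_j\qquad(1\le a\le\kappa).$$

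A test is a Boolean combination of label predicates, conditions $d_v\ge a$, and variables of earlier blocks. The formula $\Box_aX_j$ says that fewer than $a$ neighbours violate $X_j$. We let $\Diamond_aX_j$ say that at least $a$ neighbours satisfy $X_j$ or that $d_v<a$. The usual graded diamond is its conjunction with a test.

The *rank* $\rho_i(v)$ is the stage at which $v$ enters $X_i$ when the block is iterated from the empty sets, or $\infty$ if it never does. For a test it is $1$ or $\infty$. For the four other forms, $\rho_i(v)=1+\mathrm{op}_i(\rho)$. Here $\mathrm{op}_i$ is, respectively, the maximum of two ranks at $v$, their minimum, the $a$-th smallest rank among the neighbours, or the $a$-th largest. The last two are $0$ if $d_v<a$. Consequently:

$$\text{if a finite rank }\rho\ge2\text{ occurs at }v,\text{ then }\rho-1\text{ occurs at }v\text{ or at a neighbour.}\tag{8}$$

**Construction.** For each block, a vertex stores a budget $h$ and an estimate $r_i$ of each rank. Negative values are read as $0$. Let $m$ and $M$ be the least and greatest budgets read, now including the vertex's own. The new budget $h'$ is given by (2) with

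$$D=5\max\Bigl\{1,\ \max_i\min(r_i,\,h-r_i)\Bigr\},$$

computed from the vertex's own state. The new estimates are

$$r_i'=\begin{cases}\min\{h',\ \max(1,\ r_i+1-2\beta)\}&\text{if $\psi_i$ is a test with current value $\beta$,}\\ \min\{h',\ 1+\mathrm{op}_i(r)\}&\text{otherwise.}\end{cases}$$

Later blocks read $X_i$ as $\mathrm{clip}(h-r_i)$, and evaluate Boolean connectives by $\min$, $\max$ and $z\mapsto 1-z$. Smallest entries are obtained by pooling negated messages, and degree conditions by pooling the constant $1$. The update is therefore simple.

*Proof of Theorem 3.* At an isolated vertex, pooling returns $0$, so $m=0$ and every update sets all budgets and estimates to $\frac12$. We add an output coordinate that holds $f_0(G(v))$ if $d_v=0$, and otherwise the test representing the whole formula.

It remains to treat a connected graph with at least two vertices. Fix an integer $R\ge1$ and consider $R$-bounded runs. All age thresholds below depend only on the formula, $G$ and $R$. We use induction on the blocks, so assume that the tests of the current block are evaluated correctly in all updates of age greater than $k_0$.

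*The estimates become correct.* By induction along the run, an event of age $k$ satisfies

$$h\le R+k/2\qquad\text{and}\qquad r_i\ge\min\{\rho_i(v),\ h,\ k-k_0\}.\tag{9}$$

The first inequality follows from $h'\le m+\frac12$. The second is trivial for $k\le k_0$. For $k>k_0$, put $b=\min(m,k-1-k_0)\ge0$. Every estimate read is at least the minimum of $b$ and the corresponding rank, and $\mathrm{op}_i$ commutes with truncation at $b$. Thus $r'_i\ge\min\{h',\rho_i(v),b+1\}$, and the same inequality holds for tests. Since $m+1\ge h'$, this proves (9).

For an upper bound, consider a test that is true at $v$. Events at $v$ of age at most $k_0$ have $r_i\le R+k_0$, and older updates satisfy $r_i'\le\max(1,r_i-1)$. Hence all events at $v$ have $r_i\le R+k_0$, and those of age at least $R+2k_0$ have $r_i\le1$.

By induction on a finite rank $\rho=\rho_i(v)$, events of age at least $R+2k_0+\rho$ have $r_i\le\rho$. Indeed, all arguments of rank at most $\rho-1$ then have estimates at most $\rho-1$, so $\mathrm{op}_i(r)\le\rho-1$.

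Updates always satisfy $r'_i\le h'$, and $k-k_0\ge R+k/2$ for large $k$. So there is a $k_1$ such that all events of age at least $k_1$ satisfy $r_i=\min(\rho_i(v),h)$.

*The budgets settle.* In updates of age greater than $k_1$, the demand is therefore

$$D_v(h)=5\max\Bigl\{1,\ \max_{i:\,\rho_i(v)<\infty}\min\bigl(\rho_i(v),\,h-\rho_i(v)\bigr)\Bigr\}.$$

It is non-decreasing in $h$ and at most $5\bar\rho(v)$, where $\bar\rho(v)$ is the largest of $1$ and the finite ranks at $v$. Let $\Psi$ be the monotone map on budget vectors given by (2) with these demands. Choose an integer $U\ge R+k_1$ that bounds every $5\bar\rho(v)$.

By (9) and induction along the run, all budgets lie in $[0,U]$. Hence events at $v$ of age at least $k_1+j$ have budget between $\Psi^j(0)_v$ and $\Psi^j(U)_v$, where $0$ and $U$ denote constant vectors. Both sequences are monotone with entries in $\frac14\mathbb Z\cap[0,U]$, so both reach fixed points of $\Psi$. It suffices to show that the fixed point is unique.

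Let $\ell$ be a fixed point. By Lemma 1, $\ell_v=\max\{D_v(\ell_v),M_v-\frac14\}$. We claim that $D_v(\ell_v)\ge5\rho$ for every finite rank $\rho$ at $v$. This is clear for $\rho=1$. For $\rho\ge2$, induction and (8) give $\ell_v\ge5(\rho-1)-\frac14\ge2\rho$, and the claim follows.

Thus $\ell_v=\max\{5\bar\rho(v),M_v-\frac14\}$ for all $v$. Following neighbours of greater value until the first term is attained shows that the only solution is

$$\ell_v=\max_u\bigl(5\bar\rho(u)-\tfrac14\,\mathrm{dist}(u,v)\bigr).$$

All sufficiently old events therefore have $h=\ell_v$ and $r_i=\min(\rho_i(v),\ell_v)$. The difference $h-r_i$ is at least $4$ if $\rho_i(v)$ is finite, and $0$ otherwise. So $X_i$ is read correctly, which completes the induction. ∎

## 8 Related Work

**Implicit models.** Scarselli et al. (2009b) show that their GNNs approximate, in probability, the measurable functions that respect unfolding equivalence. The network depends on the distribution and the tolerance. By Theorem 4, uniform maximum-norm contractions cannot achieve this exactly on all graphs.

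Liu et al. (2025) characterise the equilibria of regular implicit operators between fixed Euclidean spaces as the locally Lipschitz maps. Liu (2026) studies GNNs with several attractors on graphs of a fixed size. Gu et al. (2020), Baker et al. (2023), Solodova et al. (2025) and Bourgerie et al. (2026) give sufficient conditions for a unique equilibrium or for convergence. They do not determine which classifiers are compatible with these guarantees.

**Recurrent GNNs.** The constructions of Rosenbluth and Grohe (2025) and of Bollen and Vansummeren (2026) need only ReLU and summation, but assume a prescribed initial state and synchrony. From the latter we take the advancement rule, and also the idea of implementing a conditional by bounded changes, which we use for tests. Bonet (2026) characterises a class of converging networks with set-based aggregation and finitely many limit states by the Boolean combinations of reachability and safety properties. His networks also start from a prescribed state.

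**Self-stabilisation.** Recovery from arbitrary discrete states is classical in distributed computing. Waiting for the slowest neighbour is the idea of synchronisers (Awerbuch 1985). Recomputing a stored history is the rollback compiler of Awerbuch and Varghese (1991), of which Devismes et al. (2023) give efficient asynchronous versions. Boldi and Vigna (2002) obtain universal synchronous self-stabilisation in anonymous networks by guessing a minimal network from views, and Lemma 2 follows that idea.

These algorithms branch on discrete tests. Implementing such a test continuously introduces intermediate states, which may be metastable (Marino 1981). Our constructions converge from those states as well.

**Encodings.** Digit encodings with gaps go back to Siegelmann and Sontag (1995), and power sums were used to encode sets by Zaheer et al. (2017). Periodic activations and partitions of unity give fixed-size universal approximators in Yarotsky (2021) and Zhang, Shen and Yang (2022).

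## 9 Discussion

A continuous message-passing layer can have a unique equilibrium, reach it from every state under arbitrary delays, and still express any invariant classifier. The locality of contractive implicit GNNs is thus a consequence of how their stability is enforced. The proof of Theorem 1 applies unchanged to real-valued invariant targets.

Our results concern representation in exact arithmetic and say nothing about training. The networks of Section 6 are not globally Lipschitz, although those of Section 7 are. The first part of Theorem 4 uses the full strength of Definition 3, including arbitrary initial messages. We do not claim it for networks that are only required to converge synchronously.

For simple networks, Theorems 3 and 4 leave a gap. We do not know whether stable ReLU networks express all of μGML, since alternation destroys the description of a history by one rank per variable. We also do not know whether Theorem 3 holds with summation in place of pooling.

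Finally, Lemmas 1 and 2 both use the symmetry of the edge relation. On a directed graph, a vertex may have no way to raise the budget of a vertex on which it depends, and our constructions do not cover that case.
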